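\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Sequential Ski Rental When the Buy Cost Is Never Revealed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential ski rental problem of Shah and Rajkumar, a learner faces $T$ ski seasons with the help of $m$ buy experts, who give unbiased estimates of the buy cost with independent bounded errors, and $n$ ski experts, who suggest when to buy. The known algorithm scores the experts using the true buy cost, which is disclosed after every season. We ask what can be learned if it is never disclosed. For real buy costs in a bounded range, unknown noise laws, $m\ge2$, and suggestions that do not depend on the $m$ errors, we prove that the minimax regret is
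\[
\Theta\Big(\sqrt{T\ln n}+\frac{T}{L\ln m+\sqrt{mL}}\Big),\qquad L=\ln\frac{T}{\ln n}.
\]
Knowing the noise laws would not improve this rate. The factor $\ln m$ comes from an estimator that divides each frequency of the loss function among the buy experts. We also find the minimax regret for integer buy costs, for noise laws that change over time, and for a single buy expert.
\end{abstract}

\section{Introduction}

In the ski rental problem a skier pays one unit per day until she buys the skis for $b$ units, and the season ends after an unknown number $x$ of days. Her payment is compared with $\min\{b,x\}$. Shah and Rajkumar \cite{SR} introduced a sequential version in which $b$ changes from season to season and is also unknown when the decision is made. The learner is helped by buy experts, who quote $b$ up to zero-mean noise, and by ski experts, who suggest a day on which to buy.

The algorithm of \cite{SR} has regret $O(\sqrt{T\ln n})$, and it depends on the true buy cost in two ways. Both of its weight updates use that cost at the end of each season. Its analysis also assumes a buy expert of variance $O(1/T)$, whose quotes are practically the true cost. In this work we ask whether the learner needs to find out the buy cost at all. Suppose that she only ever sees the quotes, and that none of them is accurate. She then cannot compute the loss of any ski expert, or her own. Scoring with the average quote introduces a bias of order $1/\sqrt m$ in each season, and this bias does not shrink over time.

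Let $L=\ln(T/\ln n)$. Our contributions are the following.
\begin{itemize}
\item We determine the minimax regret up to constants, simultaneously in $T$, $m$ and $n$. For $m\ge2$ it is of order $\sqrt{T\ln n}+T/(L\ln m+\sqrt{mL})$. For example, it is of order $T/(\ln T\ln m)$ when $n$ is fixed and $2\le m\le\ln T$.
\item We identify the assumptions responsible for this rate. With integer buy costs, as in \cite{SR}, two buy experts of any variance give the full-information rate $\sqrt{T\ln n}$. With one buy expert the regret is linear. If the noise laws may change over time, it is of order $\sqrt{T\ln n}+T/\sqrt{m\min\{m,L\}}$.
\item We obtain the minimax rate $1/(\ln T\ln m)$ for estimating a distribution in Wasserstein distance from $T$ samples, each measured $m$ times with unknown bounded errors, for $2\le m\le\ln T$.
\end{itemize}

The factor $\ln m$ is not an effect of averaging. The characteristic function of a bounded random variable cannot keep up a fixed exponential rate of decay over many octaves. Each buy expert therefore has a frequency at which her noise destroys comparatively little. Our learner finds these frequencies and adds them up across experts to reach a frequency that no single quote carries. A matching construction shows that nothing more can be extracted.

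Buy costs that are never observed are common. Consider a controller that decides when to switch off an idling machine. Idling has a metered cost, and the length of an idle period is known once it is over. The cost of a restart is mostly wear, which varies with operating conditions and appears on no invoice. The controller has only the estimates of a few independent sensors, and from these it must decide which of several switch-off policies is best.

\section{Related Work}

Our starting point is \cite{SR}, from which we take the loss function and the noise model. For a single season with a known buy cost, the optimal randomized ratio is $e/(e-1)$ \cite{KMMO}. Advice on the length of the season is studied in \cite{PSK,GP,WZ}, and more recently in \cite{CD,CPS}. These works take the buy cost as given.

The closest work in online learning is by Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{CSS}. They allow the noise law to change in every round, and obtain $O(\sqrt T)$ regret for analytic losses from a random, unbounded number of noisy copies of each example. They also show that one copy is not enough, and our argument for $m=1$ is in the same spirit. In our problem the number of copies is fixed, and the loss has a kink at $b=x$. Resler and Mansour \cite{RM} study noise applied to the losses themselves.

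Two independent measurements identify the noise laws under mild conditions. This is Kotlarski's lemma \cite{Kot}, and the identity that we use appears in Evdokimov and White \cite{EW}. Most convergence rates, beginning with \cite{LV}, require characteristic functions without zeros. Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL} remove this requirement. For two measurements and a compactly supported signal of smoothness $\beta$, they prove that the minimax squared error from $T$ samples is $(\ln\ln T/\ln T)^{2\beta}$. Their errors may be unbounded. For bounded errors we resolve frequencies up to order $\ln T\ln m$ rather than $\ln T/\ln\ln T$.

When each of $T$ coins is tossed $m$ times, the distribution of their biases can be learned to Wasserstein error $\max\{1/m,1/\sqrt{m\ln T}\}$ and no better, for $m$ up to a small power of $T$ \cite{TKV,VKVK}. Our result for changing noise is the regret counterpart of this rate. For it we borrow polynomial approximation and moment matching from \cite{LNS,CL,HJW}, and we use moment matching in the main lower bound as well. What is new, to our knowledge, is the term $L\ln m$, in both directions. It rests on two classical devices of harmonic analysis: the logarithmic integral \cite{Koo} and Ingham's convolution of many narrow densities \cite{Ing}.

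\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\ii$ for the imaginary unit.

\medskip\noindent\textbf{Hedge Algorithm} : Let $\hat{\bm l}^1,\dots,\hat{\bm l}^T\in\mathbb R^n$ be arbitrary, and let $\bm\beta^t$ be the probability vector with $\beta^t_j\propto\exp(-\eta\sum_{\tau<t}\hat l^\tau_j)$. The usual analysis through Hoeffding's lemma \cite{CBL} gives, for every $j$,
\begin{equation}\label{eq:hedge}
\sum_t\langle\bm\beta^t,\hat{\bm l}^t\rangle-\sum_t\hat l^t_j\le\frac{\ln n}{\eta}+\frac\eta2\sum_t\|\hat{\bm l}^t\|_\infty^2 .
\end{equation}

\noindent\textbf{Approximation} : We use the following classical facts \cite{DL}. Distances are uniform and $k\ge1$.
\begin{itemize}
\item (Jackson) A $1$-Lipschitz function of period $B$ is within $C/\Omega$ of a trigonometric polynomial with frequencies in $\frac{2\pi}{B}\mathbb Z\cap[-\Omega,\Omega]$. On $[-1,1]$, a $1$-Lipschitz function is within $C/k$ of a polynomial of degree at most $k$, and a function with a $1$-Lipschitz derivative is within $C/k^2$ of one.
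\item (Bernstein) On $[-1,1]$, the function $|u|$ is at distance at least $c/k$ from every polynomial of degree at most $k$.
\item (Chebyshev) If a real polynomial of degree at most $k$ is bounded by $1$ on $[-1,1]$, then it is bounded by $6^k$ at $\pm3$, and the absolute values of its coefficients sum to at most $3^{k+1}$.
\end{itemize}

\noindent\textbf{Noise Laws} : Let $\mathcal N$ be the set of zero-mean probability laws on $[-1,1]$. For $\epsilon\sim\nu\in\mathcal N$, put $G_\nu(z)=\E e^{z\epsilon}$ and $\phi_\nu(s)=G_\nu(\ii s)$. If $g$ is entire and bounded in the upper half-plane, then $\ln|g(\ii)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|g(s)|}{1+s^2}\,ds$ \cite{Koo}. Take $g(z)=\E e^{\ii z(1+\epsilon)}$, for which $g(\ii)\ge e^{-1}$ by Jensen's inequality. The even nonnegative function $\psi_\nu=-\ln|\phi_\nu|$ therefore satisfies
\begin{equation}\label{eq:logint}
\int_{\mathbb R}\frac{\psi_\nu(s)}{1+s^2}\,ds\le\pi .
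\end{equation}

\section{Problem Setting}

\subsection{Sequential Setup}

Fix an integer $B\ge7$. Before play begins, an adversary chooses buy costs $b^t\in[2,B]$ and season lengths $x^t\in\{1,\dots,B\}$ for $t\in[T]$. In season $t$ the learner hears both sets of experts and chooses any buy day $d^t\in\{1,\dots,B+1\}$, possibly at random. She then sees $x^t$. She sees neither $b^t$ nor her payment. As in \cite{SR}, the loss of day $d$ is
\[
l(d,b,x)=\frac{ALG-OPT}{OPT},\qquad
ALG=\begin{cases}b+d-1&d\le x,\\ x&d>x,\end{cases}\qquad OPT=\min\{b,x\}.
\]
The function $b\mapsto l(d,b,x)/B$ belongs to the class $\mathcal F$ of $1$-Lipschitz maps $[2,B]\to[0,1]$. Our upper bounds use no other property of the loss.

\subsection{Buy Expert Predictions}

The adversary also chooses $\nu_1,\dots,\nu_m\in\mathcal N$, which the learner does not know. Buy expert $i$ quotes $a^t_i=b^t+\epsilon^t_i$, where the errors $\epsilon^t_i\sim\nu_i$ are independent across experts and seasons. We assume nothing about their variances. We also consider two variants. In the \emph{integer} variant every $b^t$ is an integer. In the \emph{drifting} variant the adversary chooses a separate law $\nu^t_i\in\mathcal N$ for each season.

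\subsection{Ski Expert Predictions}

Ski expert $j$ suggests a day $d^t_j$, fixed in advance by the adversary. The suggestions may thus come from any procedure that does not use the errors of our $m$ buy experts. It may use forecasts of $x^t$, other quotes, or $b^t$ itself. In \cite{SR} the ski experts read an average of all the quotes. To bring that design into our setting, one shows them half of the quotes and keeps the other half for scoring. With at least four buy experts this changes our upper bounds only by constant factors.

For arbitrary ski experts, some quotes must be kept back. Let $x^t=3$, let $b^t$ be uniform on $\{2,4\}$, and let all errors be uniform on $\{\pm1\}$. One of two ski experts, chosen by a fair coin, suggests day $1$ if $b^t=2$ and day $4$ otherwise, and has no loss. The other copies her, except that she suggests the opposite day when all quotes equal $3$. In those seasons $b^t$ is uniform given everything that the learner has seen, and every day has expected loss at least $1/6$. The regret is then at least $2^{-m}T/6$.

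\subsection{Regret}

The regret is measured at the true buy costs:
\[
R_T=\E\sum_{t=1}^Tl(d^t,b^t,x^t)-\min_{j\in[n]}\sum_{t=1}^Tl(d^t_j,b^t,x^t).
\]
Let $V$ be the infimum over learners of the supremum of $R_T$ over adversaries. Define $V^{\rm int}$ and $V^{\rm drift}$ in the same way for the two variants. We assume $n\ge2$ and $T\ge3\ln n$, so that $L=\ln(T/\ln n)>1$. The symbol $\asymp$ hides factors that depend only on $B$.

Since $ALG$ is affine in $b$, one quote estimates it without bias. The difficulty lies in the comparison with $OPT$.

\section{Algorithm}

We first describe two subroutines. One learns the noise laws from the quotes, and the other divides a frequency among the buy experts. We then build loss estimates and pass them to Hedge.

\subsection{Noise Calibration}

Fix an integer $k\ge1$, a buy expert $i$ and any other buy expert $i'$. Given $N$ seasons, let $u_\tau=a^\tau_i-a^\tau_{i'}$, let $\bar a=\frac1N\sum_\tau a^\tau_i$, and put
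\[
\hat P(z)=\frac1N\sum_\tau e^{zu_\tau},\qquad \hat D(z)=\frac1N\sum_\tau(a^\tau_i-\bar a)e^{zu_\tau}.
\]
The estimate of $\nu_i$ is a measurably chosen solution of the convex program
\begin{equation}\label{eq:calib}
\hat\nu_i\in\arg\min_{\nu\in\mathcal N}\ \sup_{|z|\le2k}\big|\hat P(z)G_\nu'(z)-\hat D(z)G_\nu(z)\big| .
\end{equation}
The minimum exists because $\mathcal N$ is weakly compact. Here $z$ is complex, which lets the analysis go around zeros of the characteristic functions.

\begin{theorem}\label{thm:calib}
For every sequence of buy costs,
$\displaystyle \E\sup_{s\in[-k,k]}|\phi_{\hat\nu_i}(s)-\phi_{\nu_i}(s)|\le Be^{Ck}/\sqrt N$.
\end{theorem}

\begin{proof}
Write $G=G_{\nu_i}$, $\hat G=G_{\hat\nu_i}$ and $F(z)=G_{\nu_{i'}}(-z)$. The $u_\tau$ are independent copies of $u=\epsilon_i-\epsilon_{i'}\in[-2,2]$. Let
\[
P=\E e^{zu}=FG,\qquad D=\E[\epsilon_ie^{zu}]=FG',\qquad \xi=\sup_{|z|\le2k}\big(|\hat P-P|+|\hat D-D|\big).
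\]

\emph{Sampling error.} Fix $q\ge0$ and put $v_\tau=u_\tau^q-\E u^q$. The coefficient of $z^q/q!$ in $\hat P-P$ is $\frac1N\sum v_\tau$. In $\hat D-D$ it is
\[
\frac1N\sum_\tau\big(a^\tau_iv_\tau-\E[\epsilon_iu^q]\big)-\frac{\bar a}N\sum_\tau v_\tau .
\]
Each sum has independent centred terms. Also $\E v_\tau^2\le4^q$ and $|a^\tau_i|,|\bar a|\le B+1$. Summing over $q$ gives $\E\xi\le(2B+3)e^{4k}/\sqrt N$.

\emph{A circle on which $P$ is not small.} Let $p$ be the Taylor polynomial of $P$ of order $K=70k$. For $|z|\le2k$,
\[
|P-p|\le\sum_{q>K}\frac{(4k)^q}{q!}\le12^{-K-1}e^{48k}\le\tfrac12\,6^{-K}.
\]
Since $p(0)=1$, we can write $p(z)=\prod_\alpha(1-z/z_\alpha)$. Let $p^*(r)=\prod_\alpha(1-r/|z_\alpha|)$, so that $|p(z)|\ge|p^*(|z|)|$ and $p^*(0)=1$. The affine map from $[k,2k]$ onto $[-1,1]$ sends $0$ to $-3$. Chebyshev's bound therefore gives an $r\in[k,2k]$ with $|p^*(r)|\ge6^{-K}$. On the circle $|z|=r$ we get $|P|\ge e^{-Ck}$, and hence $|G|=|P|/|F|\ge e^{-Ck}$.

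\emph{Stability.} The functions $G,G',\hat G,\hat G'$ are bounded by $e^{2k}$ on $|z|\le2k$. As $PG'=DG$, the objective in \eqref{eq:calib} is at most $e^{2k}\xi$ at $\nu_i$, and so also at $\hat\nu_i$. On the circle it follows that
\[
\big|PG\,(\hat G/G)'\big|=|P\hat G'-D\hat G|\le2e^{2k}\xi .
\]
Integrating $(\hat G/G)'$ along the circle gives $|\hat G-\chi G|\le e^{Ck}\xi$ there, where $\chi=\hat G(r)/G(r)$. By the maximum principle the same bound holds inside. At $z=0$ it reads $|1-\chi|\le e^{Ck}\xi$. Hence $|\hat G-G|\le e^{Ck}\xi$ on $|z|\le k$, and we take expectations.
\end{proof}

\subsection{Frequency Splitting}

If $s_1+\dots+s_m=\omega$, then $\prod_ie^{\ii s_ia_i}/\phi_{\nu_i}(s_i)$ is an unbiased estimate of $e^{\ii\omega b}$. It is useful when the denominator is not too small. The next theorem shows that a denominator of size $e^{-O(k)}$ suffices for frequencies as high as $k\ln m$.

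\begin{theorem}\label{thm:split}
Let $2\le m\le k^2$, let $\nu_1,\dots,\nu_m\in\mathcal N$, and let $|\omega|\le k\ln m$. There are $s_1,\dots,s_m\in[-k,k]$ with $\sum_is_i=\omega$ and $\prod_i|\phi_{\nu_i}(s_i)|\ge e^{-6\pi k}$.
\end{theorem}

\begin{proof}
By symmetry assume $\omega\ge0$. Write $\psi_i=\psi_{\nu_i}$. From \eqref{eq:logint},
\[
\int_1^\infty\frac{\psi_i(s)}{s}\,\frac{ds}{s}\le\pi,\qquad\int_{-k}^k\psi_i(s)\,ds\le2\pi k^2 .
\]
The interval $[k/\sqrt m,k]$ lies in $[1,\infty)$ and has mass $\frac12\ln m$ under $ds/s$. So it contains a point $r_i$ with $\psi_i(r_i)\le2\pi r_i/\ln m$.

Start with all $s_i=0$. For $i=3,4,\dots$, set $s_i=r_i$ as long as the unassigned part of $\omega$ exceeds $k$. The unassigned part stays nonnegative. It ends at some $\omega'\in[0,k]$, because
\[
k+(m-2)\frac k{\sqrt m}\ge k\Big(\sqrt m-\frac1{\sqrt m}\Big)\ge k\ln m .
\]
So far $\sum_{i\ge3}\psi_i(s_i)\le2\pi\omega/\ln m\le2\pi k$. If $s$ is uniform on $[0,k]$, then $\psi_1(s)+\psi_2(\omega'-s)$ has mean at most $4\pi k$. Choose an $s$ that attains this bound and set $s_1=s$, $s_2=\omega'-s$.
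\end{proof}

\subsection{Loss Estimates}

An \emph{estimator} takes a function $f\in\mathcal F$ and the quotes up to season $t$, and returns a number $\hat f^t$. Let $\E_t$ denote expectation given the seasons before $t$. We say that the estimator has \emph{bias} $\delta_t$ and \emph{size} $M$ if, for every fixed finite family of functions $f$,
\[
\E\max_f\big|\E_t\hat f^t-f(b^t)\big|\le\delta_t,\qquad\E\max_f|\hat f^t|^2\le M^2 .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} $f\in\mathcal F$, the quotes up to season $t$, an integer $k$ with $2\le m\le k^2$\;
Compute each $\hat\nu_i$ by \eqref{eq:calib} from the first $t-1$ seasons (for $t=1$ take any law in $\mathcal N$)\;
Extend $f$ linearly on $[B,B+2]$ to a function of period $B$\;
Let $\sum_\omega c_\omega e^{\ii\omega b}$ be its Jackson approximation with $\Omega=k\ln m$\;
\For{each frequency $\omega$}{
Choose $s_1,\dots,s_m$ by Theorem \ref{thm:split}, applied to $\hat\nu_1,\dots,\hat\nu_m$\;
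$Y^t_\omega\gets\prod_ie^{\ii s_ia^t_i}/\phi_{\hat\nu_i}(s_i)$\;}
\Return $\operatorname{Re}\sum_\omega c_\omega Y^t_\omega$\;
\caption{Fourier Estimator}\label{alg:fourier}
\end{algorithm}

\begin{theorem}\label{thm:fourier}
Algorithm \ref{alg:fourier} has bias $C/(k\ln m)+B^2e^{Ck}/\sqrt t$ and size $Be^{Ck}$. For integer buy costs and any $m\ge2$, there is an estimator with bias $CB^2/\sqrt t$ and size $CB$.
\end{theorem}

\begin{proof}
The extension of $f$ is $1$-Lipschitz with values in $[0,1]$, and $\Omega\ge1$. So the approximation error is at most $C/\Omega$, each $|c_\omega|$ is at most $C$, and there are at most $B\Omega$ frequencies. Theorem \ref{thm:split} gives $|Y^t_\omega|\le e^{6\pi k}$, which bounds the size. The $s_i$ depend only on earlier seasons, so
\[
\E_tY^t_\omega=e^{\ii\omega b^t}\,\frac{\prod_i\phi_{\nu_i}(s_i)}{\prod_i\phi_{\hat\nu_i}(s_i)} .
\]
All factors in the two products have modulus at most one. By Theorem \ref{thm:calib} and $m\le k^2$,
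\begin{equation}\label{eq:Ybias}
\E\big|\E_tY^t_\omega-e^{\ii\omega b^t}\big|\le e^{6\pi k}\sum_i\E\sup_{[-k,k]}|\phi_{\hat\nu_i}-\phi_{\nu_i}|\le Be^{Ck}/\sqrt t .
\end{equation}
Summing over $\omega$ bounds the bias.

On the integers, the extension of $f$ equals its discrete Fourier series, which has $B$ frequencies in $[-\pi,\pi]$ and coefficients of modulus at most one. Use this series with two buy experts and $k=5$, noting that $5\ln2>\pi$. The same argument applies, with no approximation error.
\end{proof}

When $m$ is large we use a second estimator, which does not learn the noise. It follows the local polynomial method of \cite{CL,HJW}, and we give the proof in the Appendix.

\begin{theorem}\label{thm:poly}
For every integer $1\le k\le m/2$ there is an estimator with bias $C/\sqrt{mk}$ and size $1+e^{Ck}/\sqrt m$. This holds in the drifting variant as well.
\end{theorem}

\subsection{Sequential Algorithm}

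\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} an estimator of size $M$\;
$\eta\gets\sqrt{2\ln n/(TM^2)}$\;
\For{$t\gets1$ \KwTo $T$}{
Follow ski expert $j$ with probability $\beta^t_j\propto\exp(-\eta\sum_{\tau<t}\hat l^\tau_j)$\;
Observe $x^t$\;
For each $j$, let $\hat l^t_j$ be the estimate for the function $l(d^t_j,\cdot,x^t)/B$\;}
\caption{Sequential Ski Rental from Quotes Alone}\label{alg:main}
\end{algorithm}

Take expectations in \eqref{eq:hedge} for the best ski expert. Since $\bm\beta^t$ depends only on earlier seasons, Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:master}
R_T\le B\Big(2\sum_{t=1}^T\delta_t+M\sqrt{2T\ln n}\Big).
\end{equation}

\section{Regret Analysis}

We now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $m,n\ge2$ and $T\ge3\ln n$. Then
\[
V\asymp\sqrt{T\ln n}+\frac{T}{L\ln m+\sqrt{mL}} .
\]
The lower bound holds even if all buy experts have the same noise law and the learner knows it. Moreover,
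\[
V^{\rm int}\asymp\sqrt{T\ln n},\qquad V^{\rm drift}\asymp\sqrt{T\ln n}+\frac{T}{\sqrt{m\min\{m,L\}}} .
\]
For $m=1$ all three values are $\asymp T$. The hidden factors are at most $CB^3$ in the upper bounds and are absolute constants in the lower bounds.
\end{theorem}

\subsection{Upper Bounds}

The bound $R_T\le BT$ settles $m=1$. The bound on $V^{\rm int}$ follows from \eqref{eq:master} and Theorem \ref{thm:fourier}.

For the other two bounds let $k_0=\lfloor cL\rfloor$. Since $e^{L/2}=\sqrt{T/\ln n}$, we can take $c$ so small that
\[
e^{Ck}\sqrt{T\ln n}\le T/k^2\qquad\text{for }1\le k\le k_0,
\]
where $C$ is the larger of the constants in Theorems \ref{thm:fourier} and \ref{thm:poly}. If $k_0<2$, then $L$ is bounded and $BT\le CB\sqrt{T\ln n}$. So assume $k_0\ge2$.

Theorem \ref{thm:poly} with $k=\min\{k_0,\lfloor m/2\rfloor\}$ gives
\begin{equation}\label{eq:up1}
R_T\le CB\Big(\sqrt{T\ln n}+\frac{T}{\sqrt{m\min\{m,L\}}}\Big),
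\end{equation}
which is the bound on $V^{\rm drift}$. If $m\le k_0^2$, then $\ln m\le k_0$, and Theorem \ref{thm:fourier} with $k=k_0$ gives
\begin{equation}\label{eq:up2}
R_T\le CB^3\,\frac{T}{L\ln m}.
\end{equation}
The bound on $V$ follows in three cases.
\begin{itemize}
\item If $m>k_0^2$, then $L\le C\sqrt m$, so $L\ln m\le C\sqrt{mL}$ and \eqref{eq:up1} suffices.
\item If $m\le k_0^2$ and $m\le L$, then $\sqrt{mL}\le2L\ln m$ and \eqref{eq:up2} suffices.
\item If $L<m\le k_0^2$, we use whichever of the two estimators has the smaller bound.
\end{itemize}

\subsection{Hard Seasons}

In the lower bounds we draw the seasons at random, which is allowed because the worst-case regret is at least the average regret. Let $h=\lfloor\log_2n\rfloor$ and $N=\lfloor T/h\rfloor$, so that $hN\ge T/2$. We play $h$ independent blocks of $N$ seasons. Two buy days are fixed, and the ski experts realize all $2^h$ ways of choosing one of them in each block. Any further experts are duplicates. Any remaining seasons have $x=1$, and in them all experts suggest day $2$ and have no loss.

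First let $b=2$ always, and let $x$ be $1$ or $3$ with probabilities $1/3$ and $2/3$. Days $1$ and $2$ have expected loss $1/3$, and no day has less. The difference $X$ of their losses over a block is a sum of $N$ independent centred terms with values $1$ and $-1/2$. Thus $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge c\sqrt N$. The best expert gains $\E|X|/2$ in each block. In all three variants, and for any noise laws, the minimax regret is therefore at least
\begin{equation}\label{eq:sqrt}
c\sqrt{T\ln n}.
\end{equation}

For the second term, let $I=[11/4,13/4]$. For $b\in I$, let $W_b$ be the density or mass function of the vector of quotes when the buy cost is $b$. The next theorem turns smoothness of $W_b$ in $b$ into regret.

\begin{theorem}\label{thm:reduce}
Let $J\ge2$ be an integer and $H\ge1$. Suppose that $W_b$ is $J$ times continuously differentiable in $b$, with $\|\partial_b^JW_b\|_1\le J!\,H^J$ on $I$. Suppose also that $2^J\ge N$ or that $\partial_b^JW_b\equiv0$. Then every learner has worst-case regret at least $cT/(JH)$, even if she knows the family $(W_b)$.
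\end{theorem}

\begin{proof}
Let
\[
\kappa(b)=l(2,b,3)-l(4,b,3)=\frac{b-2}{\min\{b,3\}} .
\]

\emph{Two laws for the buy cost.} The one-sided derivatives of $\kappa$ at $3$ are $2/9$ and $1/3$. So $\kappa(b)-|b-3|/18$ has a Lipschitz derivative on $I$. By the bounds of Bernstein and Jackson, the distance on $[3-w,3+w]\subseteq I$ between $\kappa$ and the polynomials of degree less than $J$ is at least $cw/J-Cw^2/J^2$. Take $w=c_0/H$ with a small absolute constant $c_0\le1/4$. The distance is then at least $c/(JH)$.

By the Hahn--Banach theorem, this distance is the integral of $\kappa$ against a signed measure of total variation one that annihilates those polynomials. Doubling its positive and negative parts gives probability laws $\mu_+,\mu_-$ on $[3-w,3+w]$. They have equal moments of all orders less than $J$, and
\begin{equation}\label{eq:gap}
\Delta:=\int\kappa\,d(\mu_+-\mu_-)\ge\frac{c}{JH}.
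\end{equation}
Expand $W_b$ about $b=3$ to order $J-1$. The remainder has $L^1$ norm at most $(wH)^J\le4^{-J}$, and it vanishes if $\partial_b^JW_b\equiv0$. In either case
\begin{equation}\label{eq:tv}
d_{TV}\Big(\int W_b\,d\mu_+,\int W_b\,d\mu_-\Big)\le N^{-2}.
\end{equation}

\emph{The seasons.} Let $\bar\mu=(\mu_++\mu_-)/2$. In each block draw a uniform sign $\sigma$, and draw the pairs $(b,x)$ independently from
\[
Q_\sigma=\frac1Z\Big(\bar\mu(db)\,\mathbf 1_{x=1}+\mu_\sigma(db)\,\mathbf 1_{x=3}+\frac{b\kappa(b)}2\,\bar\mu(db)\,\mathbf 1_{x=7}\Big).
\]
The normalizing constant $Z\le3$ does not depend on $\sigma$. The ski experts use days $2$ and $4$.

Under $\bar Q=(Q_++Q_-)/2$, and given $b$, the lengths $1,3,7$ have weights $1,1,b\kappa(b)/2$. We claim that days $2$ and $4$ are both optimal for every $b\in I$.
\begin{itemize}
\item The difference $l(2,b,x)-l(4,b,x)$ equals $0,\kappa(b),-2/b$ at the three lengths, so these two days tie.
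\item The weighted loss of day $1$ exceeds that of day $2$ by $b-1-1/\min\{b,3\}-\kappa(b)/2>0$.
\item Day $3$ is never better than day $2$. Since $b+3<7$, no later day is better than day $4$.
\end{itemize}
Let $v\le1$ be the common expected loss of days $2$ and $4$ under $\bar Q$. Under $Q_\sigma$ their expected difference is $\sigma\Delta/(2Z)$. The expert who uses day $4$ when $\sigma=+$ and day $2$ when $\sigma=-$ therefore has expected loss $v-\Delta/(4Z)$ per season.

\emph{The learner.} Let $\rho$ be the probability that $\sigma=+$ given the observations of earlier seasons. Then $\E|2\rho-1|$ is the total variation distance between the laws of those observations under the two signs. By \eqref{eq:tv} it is at most $1/N$. Given these observations, the current pair has law
\[
\rho Q_++(1-\rho)Q_-\ge(1-|2\rho-1|)\,\bar Q .
\]
The current quotes are independent of $x$ given $b$, and losses are nonnegative. So the learner's expected loss is at least $v-1/N$, even if she is shown the current $b$ for this one decision.

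Her regret is thus at least $hN(\Delta/12-1/N)\ge T\Delta/24-h$. Since $h\le C\sqrt{T\ln n}$, a suitable convex combination of this bound and \eqref{eq:sqrt} is at least $cT\Delta$.
\end{proof}

\subsection{Hard Noise}

We need one noise law that suppresses every octave among which Theorem \ref{thm:split} can choose. We build it by giving each of about $\ln m$ scales an equal share of the support.

\begin{theorem}\label{thm:noise}
For all integers $m,J\ge2$ there is a symmetric density $p$ on $[-1,1]$, $J$ times continuously differentiable on $\mathbb R$, such that $W_b(\bm a)=\prod_{i=1}^mp(a_i-b)$ satisfies
\[
\|\partial_b^JW_b\|_1\le J!\,\Big(C\big(\ln m+\sqrt{m/J}\big)\Big)^J .
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\ln(1+m)$, and define
\[
\lambda_0=\frac12,\qquad\lambda_r=\frac1{2\Lambda(r+J/m)}\quad(1\le r\le J).
\]
Then $\sum_{r\ge1}\lambda_r\le\frac1{2\Lambda}\int_0^J\frac{dr}{r+J/m}=\frac12$. Let $\zeta_0,\dots,\zeta_J$ be independent, where $\zeta_r$ has density $g_r(u)=\lambda_r^{-1}\cos^2(\pi u/(2\lambda_r))$ on $[-\lambda_r,\lambda_r]$. Each $g_r$ is continuously differentiable on $\mathbb R$, and $\int(g_r')^2/g_r=\pi^2/\lambda_r^2$. Let $p$ be the density of $\epsilon=\sum_r\zeta_r\in[-1,1]$.

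For $1\le q\le J$ we have $p^{(q)}=g_0'*\dots*g_{q-1}'*g_q*\dots*g_J$. Hence
\[
S_q(\epsilon):=\frac{p^{(q)}(\epsilon)}{q!\,p(\epsilon)}=\frac1{q!}\,\E\Big[\prod_{r<q}\frac{g_r'(\zeta_r)}{g_r(\zeta_r)}\ \Big|\ \epsilon\Big].
\]
So $S_q$ has mean zero, and by Jensen's inequality
\[
\|S_q\|_2\le\frac1{q!}\prod_{r<q}\frac\pi{\lambda_r}\le(2\pi)^q\Lambda^{q-1}\binom{q-1+\lceil J/m\rceil}{q-1}\le(4\pi)^q\Lambda^{q-1}2^{J/m}.
\]
With $S_0=1$, the Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\frac{(-1)^J\partial_b^JW_b}{J!\,W_b}=\sum_{q_1+\dots+q_m=J}\ \prod_{i=1}^mS_{q_i}(\epsilon_i).
\end{equation}
Group the terms by the set $\{i:q_i>0\}$. Different groups are orthogonal, because the errors are independent and $S_q$ is centred for $q\ge1$. A set of size $s\le\min\{m,J\}$ contributes at most $2^J$ terms, each of norm at most $(4\pi)^J\Lambda^{J-s}2^{Js/m}\le(8\pi)^J\Lambda^{J-s}$. Put $H_0=\max\{\Lambda,\sqrt{m/J}\}$. The second moment of \eqref{eq:leibniz} is at most
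\[
(16\pi)^{2J}\sum_{s\le J}\frac{m^s}{s!}\Lambda^{2(J-s)}\le(16\pi H_0)^{2J}\sum_{s\le J}\frac{J^s}{s!}\le(16\pi H_0)^{2J}e^J .
\]
The derivative $\partial_b^JW_b$ vanishes wherever $W_b$ does. So the first absolute moment of \eqref{eq:leibniz} equals $\|\partial_b^JW_b\|_1/J!$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Lower Bounds}

We can now complete the proof of Theorem \ref{thm:main}. The term $\sqrt{T\ln n}$ is supplied by \eqref{eq:sqrt}. Let $J_0=\lceil\log_2N\rceil+2$, which lies between $cL$ and $CL$.

\medskip\noindent\textbf{Fixed Noise} : Apply Theorem \ref{thm:reduce} to the noise of Theorem \ref{thm:noise} with $J=J_0$. Then $JH\le C(L\ln m+\sqrt{mL})$, as required.

\medskip\noindent\textbf{Drifting Noise} : For $b\in I$, let each quote take the values $5/2$ and $7/2$ with mean $b$. Then $W_b$ is a polynomial of degree $m$ in $b$. Theorem \ref{thm:reduce} with $J=m+1$ and $H=1$ gives regret $cT/m$.

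The mass function of one quote is affine in $b$, and its logarithmic derivative is centred with variance at most $16/3$. So $\partial_b^JW_b/(J!\,W_b)$ is a sum of $\binom mJ$ orthogonal products of such derivatives, and
\[
\frac{\|\partial_b^JW_b\|_1}{J!}\le\sqrt{\binom mJ\Big(\frac{16}3\Big)^J}\le\big(4\sqrt{m/J}\big)^J .
\]
For $m\ge L$, Theorem \ref{thm:reduce} with $J=J_0$ and $H=\max\{1,4\sqrt{m/J}\}$ gives regret $cT/\sqrt{mL}$.

\medskip\noindent\textbf{One Buy Expert} : Let $x$ equal $1,3,7$ with probabilities $4/20,11/20,5/20$, independently of everything else. The ski experts suggest days $2$ and $4$. In the first environment $b=3$ and the error is uniform on $\{\pm1\}$. In the second, $b$ is uniform on $\{2,4\}$ and the error is zero. The observations have the same law in both. So the expected fraction $\theta$ of seasons in which the learner does not choose day $4$ is also the same.

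In the first environment day $4$ has expected loss $15/60$ and every other day has at least $16/60$. The regret is at least $\theta T/60$. In the second, days $2$ and $4$ have expected losses $199/480$ and $201/480$, and the loss of day $4$ never exceeds $3/2$. The regret is at least $T/240-3\theta T/2$. One of these two bounds is at least $cT$. Both environments belong to all three variants. This completes the proof of Theorem \ref{thm:main}. \qed

\medskip
The same tools solve the underlying estimation problem.

\begin{corollary}
Suppose that $b^1,\dots,b^T$ are independent samples from an unknown law $\mu$ on $[2,B]$, that $\nu_1,\dots,\nu_m\in\mathcal N$ are unknown, and that $2\le m\le\ln T$. The minimax expected error of estimating $\mu$ from the quotes in Wasserstein-$1$ distance is $\asymp1/(\ln T\ln m)$.
\end{corollary}

\begin{proof}
For the upper bound take $k=\lfloor c\ln T\rfloor$ with $c$ small. We may assume that $T$ is large enough that $m\le k^2$. By \eqref{eq:Ybias} and the orthogonality of martingale differences, $\frac1T\sum_tY^t_\omega$ estimates $\int e^{\ii\omega b}d\mu$ with expected error $Be^{Ck}/\sqrt T$. Output a law on $[2,B]$ whose Fourier coefficients at the frequencies of Algorithm \ref{alg:fourier} are closest to these averages in $\ell_1$. By Jackson's bound and the dual form of the Wasserstein distance, its expected error is at most $CB/(k\ln m)+B^3e^{Ck}/\sqrt T$, which has the required order.

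For the lower bound use the noise of Theorem \ref{thm:noise} and the laws $\mu_\pm$ with $N=T$ and $J=J_0$. As $\kappa$ is $1$-Lipschitz, \eqref{eq:gap} puts them at distance at least $c/(\ln T\ln m)$. By \eqref{eq:tv} the two laws of the data are within $1/T$ in total variation. Le Cam's two-point inequality gives the claim.
\end{proof}

\section{Conclusion}

We determined the minimax regret of sequential ski rental when the buy cost is seen only through noisy quotes. For integer costs, two buy experts replace the missing feedback without changing the rate. For real costs learning remains possible but is only logarithmically fast, and for $m\le L$ the regret falls like $1/\ln m$. We did not optimize the dependence on $B$ or the running time. Another direction is to keep no quotes back, in the case where each ski expert responds to the quotes by a rule that the learner knows.

\section*{Appendix}

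\begin{proof}[Proof of Theorem \ref{thm:poly}]
The estimator uses only the current season, so we drop the index $t$. Take two disjoint groups of $m'=\lfloor m/2\rfloor$ quotes. Let $u$ be the mean of the first group. Put $w=A\sqrt{k/m'}$, where the absolute constant $A\ge2$ is chosen below.

Extend $f$ to $\mathbb R$ by constants. The function $g(s)=(f(u+ws)-f(u))/w$ is $1$-Lipschitz, and $g(0)=0$. Let $p(s)=\sum_{q\le k}p_qs^q$ be its best uniform approximation on $[-1,1]$. By the bounds of Jackson and Chebyshev, $|p-g|\le C/k$ on $[-1,1]$ and $\sum_q|p_q|\le C_0^k$ for an absolute constant $C_0\ge1$. Let $U_q$ be the average of $\prod_i\big((a_i-u)/w\big)$ over all sets of $q$ quotes in the second group, with $U_0=1$. The estimate is
\[
\hat f=f(u)+w\sum_{q\le k}p_qU_q .
\]

\emph{Bias.} Let $S=(b-u)/w$. Then $\E[U_q\mid u]=S^q$ and $f(b)=f(u)+wg(S)$. Hence $\E\hat f-f(b)=w\,\E[p(S)-g(S)]$. Hoeffding's inequality gives $\Pr(|S|>s)\le2e^{-A^2ks^2/2}$, and so
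\[
\E S^{2k}\le2\,k!\,\Big(\frac2{A^2k}\Big)^k\le2 .
\]
For $|S|>1$ we have $|p(S)-g(S)|\le2C_0^k|S|^k$. By Cauchy--Schwarz this event contributes at most $4C_0^ke^{-A^2k/4}$ to $\E|p(S)-g(S)|$. Choose $A$ so that $C_0e^{-A^2/4}\le1/2$. The contribution is then at most $4/k$, and the bias is at most $Cw/k\le C/\sqrt{mk}$ for every $f$.

\emph{Size.} Let $X_r$ be the average of $\prod_i(\epsilon_i/w)$ over all sets of $r$ quotes in the second group, with $X_0=1$. Distinct products are orthogonal, so for $1\le r\le k$,
\[
\E X_r^2\le w^{-2r}\binom{m'}{r}^{-1}\le\Big(\frac r{m'w^2}\Big)^r\le1 .
\]
We have $U_q=\sum_r\binom qrS^{q-r}X_r$, and the $X_r$ are independent of $u$. Minkowski's inequality gives $\E[U_q^2\mid u]\le(1+|S|)^{2k}$, so $\E U_q^2\le3\cdot4^k$. Finally, $|\hat f|\le1+wC_0^k\sum_q|U_q|$ holds for all $f$ at once. The size is therefore at most $1+e^{Ck}/\sqrt m$.

We used only that the current errors are independent, centred and bounded by one, so the result also holds in the drifting variant.
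\end{proof}

\end{document}
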